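# Optimal Generalization Bounds for Sharpness-Aware Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat seeking Bayesian neural networks minimize a worst-case empirical loss plus a Kullback–Leibler (KL) divergence to a prior. The theorem of Nguyen et al. that motivates this objective needs a compact parameter space and an assumption on the unknown general loss. Its remainder grows with the dimension and ignores the posterior. In this paper, we remove both assumptions and determine the best concave function of the KL divergence that can serve as the remainder. The answer holds for every prior and radius, and is exact up to an additive $O(\sqrt{\log(1/\delta)/n})$ term with a universal constant. It is governed by the number of mutually separated sets of a given prior mass. For a Gaussian prior of variance $s^2$ and perturbation radius $\rho$, the PAC-Bayes complexity $\sqrt{KL}$ falls to $s\,KL/(2\rho)$ when $KL\le\rho^2/s^2$, and to $\sqrt{KL}-\rho/(2s)$ otherwise. This bound is dimension-free, and its constants are sharp in high dimension.

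## 1 Introduction

A Bayesian neural network (BNN) predicts with a distribution $\mathbb Q$ over its weights. This distribution is usually learned by balancing the empirical loss against the divergence from a prior $\mathbb P$. PAC-Bayes theory turns the same balance into a guarantee on unseen data [4, 5, 6].

Sharpness-aware minimization (SAM) [2] instead trains one model on the largest empirical loss within distance $\rho$ of its weights. Nguyen et al. [1] combine the two approaches. Their main result, Theorem 3.2 of [1], states that with high probability every $\mathbb Q$ on a compact set $\Theta\subset\mathbb R^k$ satisfies

$$
\mathcal L_{\mathcal D}(\mathbb Q)\le \mathbb E_{\theta\sim\mathbb Q}\Big[\max_{\|\theta'-\theta\|\le\rho}\mathcal L_{\mathcal S}(\theta')\Big]+f\Big(\max_{\theta\in\Theta}\|\theta\|^2,n\Big), \tag{1}
$$

provided that Gaussian weight noise does not lower the general loss of $\mathbb Q$. However, $f$ is at least of order $\sqrt{k/n}$, and it does not involve the KL term used in training. An ordinary PAC-Bayes bound does involve that term, but gains nothing from the maximum in (1).

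Our objective is to find how much complexity this maximum removes. Theorem 3.2 bounds the remainder through a quantity that we call the *separation entropy* of the prior. Theorem 3.3 gives a matching lower bound. Theorem 3.5 and Corollary 3.6 evaluate the remainder for Gaussian priors and for the compact setting of [1]. Our contributions are the following.

- We prove (1) with a posterior-dependent remainder for all bounded losses, without compactness, continuity, or the noise assumption. We also give a fast-rate version.
- We show that, for every prior, no concave function of the KL divergence improves this remainder by more than the order of the sampling error of a single model.
- For Gaussian priors, we show that the usual cost $\lambda/(8n)$ of an inverse temperature $\lambda$ becomes $(\lambda-\lambda_c)_+/(8n)$, with the sharp threshold $\lambda_c=\sqrt{8n}\,\rho/s$.

## 2 Related Work

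### 2.1 Bayesian Neural Networks

**PAC-Bayes bounds:** The classical inequalities [4, 5, 6] give the leading remainder $\sqrt{KL/(2n)}$ and apply to variational posteriors [7]. Geometry can be introduced through transport distances [8, 9], typically under regularity conditions on the loss. In our bounds, geometry enters only through the training objective.

**Concentration of the prior:** Our separation entropy is essentially the inverse of Gromov's separation distance for several sets [14, Definition 2.24]. Gaussian partitions into many sets are studied in [15]. To estimate the entropy, we combine isoperimetry with the classical overlap argument of Blichfeldt and Rankin [17].

### 2.2 Flat Minima

The proofs in [1, 2] first bound an average over weight noise and then replace it by a maximum. As observed for SAM in [10], this step can only loosen the bound. Other works interpret SAM as a relaxation of Bayesian inference [12] or through distributional robustness [13]. Haddouche et al. [11] use Poincaré and log-Sobolev inequalities to obtain bounds in terms of gradient norms.

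The closest result is that of Norton and Royset [3, Theorem 3.3]. They cover $\Theta$ by balls of radius $\rho/2$ and select a maximizer of the general loss in each ball. This already gives (1) without the noise assumption, with a covering number in the remainder. Their bound does not depend on the posterior and corresponds to our endpoint $KL=\infty$. Our proof compares many independent training sets, a device also used in adaptive data analysis [16].

## 3 Proposed Framework

Section 3.1 defines the separation entropy. Section 3.2 gives the upper and lower bounds, and Section 3.3 applies them to the sharpness-aware posterior. All proofs are in Appendix A.

### 3.1 Problem Setting and Motivation

Let $\mathbb P$ be a data-independent prior on a closed set $\Theta\subseteq\mathbb R^k$, and fix $\rho>0$. The loss $\ell(\theta,z)\in[0,1]$ is defined for $\theta\in\mathbb R^k$. For a training set $\mathcal S=(z_1,\dots,z_n)\sim\mathcal D^n$, write

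$$
\mathcal L_{\mathcal D}(\theta)=\mathbb E_{z\sim \mathcal D}\,\ell(\theta,z),\qquad
\mathcal L_{\mathcal S}(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad
\mathcal L^\rho_{\mathcal S}(\theta)=\sup_{\|\theta'-\theta\|\le\rho}\mathcal L_{\mathcal S}(\theta').
$$

A loss evaluated at $\mathbb Q$ means its expectation under $\theta\sim\mathbb Q$. We use completed probability spaces and assume that $\ell$ and $(\mathcal S,\theta)\mapsto\mathcal L^\rho_{\mathcal S}(\theta)$ are jointly measurable. The latter is automatic when $\ell$ is continuous in $\theta$.

The idea behind our analysis is that two independent training sets can make $\mathcal L^\rho_{\mathcal S}$ misleadingly small only on regions that are, for the most part, more than $\rho$ apart. We therefore count how many such regions the prior can hold.

**Definition 3.1.** A family of sets is *$\rho$-separated* if any two points in different members are at distance greater than $\rho$. For $t\in[0,\infty]$, let $M(t)$ be the supremum of the sizes of $\rho$-separated families of nonempty closed subsets of $\Theta$, each of prior mass at least $e^{-t}$. The *separation entropy* is $H(t)=\log M(t)$.

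The function $H$ is nondecreasing, $M(\infty)$ is the $\rho$-packing number of $\Theta$, and

$$
0\le H(t)\le\min\{t,H(\infty)\}. \tag{2}
$$

Let $\mathrm{kl}(u,v)$ be the KL divergence between Bernoulli distributions. Put $\mathrm{kl}_+(u,v)=\mathrm{kl}(u,v)$ if $u<v$, and $0$ otherwise. Define

$$
\psi(x)=\max\{v-u:\ u,v\in[0,1],\ \mathrm{kl}(u,v)\le x\}.
$$

Pinsker's inequality gives $\psi(x)\le\min\{1,\sqrt{x/2}\}$.

Let $\widehat H$ and $f_n$ be the least concave majorants on $[0,\infty)$ of $H$ and $\psi(H/n)$, respectively. Set $\widehat H(\infty)=H(\infty)$ and $f_n(\infty)=\psi(H(\infty)/n)$. Finally, for $\lambda>0$ and $\delta\in(0,1)$, put

$$
F_n(\lambda)=\sup_{0\le t<\infty}\Big\{\psi\Big(\frac{H(t)}n\Big)-\frac t\lambda\Big\},\qquad
\varepsilon=\sqrt{\frac2n}\left(1+\sqrt{\log\frac{200}\delta}\right).
$$

### 3.2 Theory Development

Our main theorem replaces the KL divergence by the separation entropy at that divergence.

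**Theorem 3.2.** *With probability at least $1-\delta$ over $\mathcal S$, every distribution $\mathbb Q$ on $\Theta$ satisfies*

$$
\mathcal L_{\mathcal D}(\mathbb Q)\le\mathcal L^\rho_{\mathcal S}(\mathbb Q)+f_n(K)+\varepsilon \tag{3}
$$

*and*

$$
\mathrm{kl}_+\big(\mathcal L^\rho_{\mathcal S}(\mathbb Q),\mathcal L_{\mathcal D}(\mathbb Q)\big)\le\frac{h+4\log(h+3)+8+\log(1/\delta)}n, \tag{4}
$$

*where $K=KL(\mathbb Q,\mathbb P)\in[0,\infty]$ and $h=\widehat H(K)$.*

By (2), we have $f_n(K)\le\sqrt{h/(2n)}$ and $h\le\min\{K,H(\infty)\}$. Up to lower-order terms, the theorem thus contains both the PAC-Bayes and the covering remainders. When $\mathcal L^\rho_{\mathcal S}(\mathbb Q)=0$, inequality (4) gives a rate of order $1/n$.

The next theorem shows that the separation entropy is necessary for each individual prior.

**Theorem 3.3.** *Fix $\Theta,\mathbb P,\rho,n,\delta$, and $t\in[0,\infty]$ with $M(t)<\infty$. There are a distribution $\mathcal D$ and a $[0,1]$-valued loss, infinitely differentiable in $\theta$, such that with probability at least $1-\delta$ some $\mathbb Q$ with $KL(\mathbb Q,\mathbb P)\le t$ satisfies*

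$$
\mathcal L_{\mathcal D}(\mathbb Q)\ge\mathcal L^\rho_{\mathcal S}(\mathbb Q)+\psi\big(H(t)/n\big)-\varepsilon .
$$

Call a nondecreasing function $\varphi$ on $[0,\infty)$ a *valid remainder* if, for every loss and every $\mathcal D$, with probability at least $1-\delta$,

$$
\mathcal L_{\mathcal D}(\mathbb Q)\le\mathcal L^\rho_{\mathcal S}(\mathbb Q)+\varphi\big(KL(\mathbb Q,\mathbb P)\big)
$$

for all $\mathbb Q$ of finite divergence.

**Corollary 3.4.** *Let $\delta<1/2$. The remainder $f_n+\varepsilon$ is valid, and every concave valid remainder is at least $f_n-\varepsilon$. For each $\lambda>0$, the infimum of the constants $C$ for which $K\mapsto K/\lambda+C$ is valid lies within $\varepsilon$ of $F_n(\lambda)$.*

There is no multiplicative gap between these bounds, and $\varepsilon$ does not depend on $\mathbb P$, $k$, $\rho$, or $\lambda$.

### 3.3 The Sharpness-Aware Posterior and Its Variational Approximation

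Since $f_n(K)\le K/\lambda+F_n(\lambda)$, inequality (3) gives, simultaneously for all $\lambda$ and $\mathbb Q$,

$$
\mathcal L_{\mathcal D}(\mathbb Q)\le\frac1\lambda\Big\{\lambda\mathcal L^\rho_{\mathcal S}(\mathbb Q)+KL(\mathbb Q,\mathbb P)\Big\}+F_n(\lambda)+\varepsilon. \tag{5}
$$

The expression in braces is the training objective of [1]. Its minimizer is their sharpness-aware posterior $d\mathbb Q^{SA}\propto e^{-\lambda\mathcal L^\rho_{\mathcal S}}\,d\mathbb P$. Hence (5) certifies this posterior and every variational approximation to it, even when $\lambda$ is chosen from the data.

**Gaussian priors:** For $s>0$, define $\gamma=\rho/s$, $\lambda_c=\gamma\sqrt{8n}$, and

$$
\chi_\gamma(K)=\begin{cases}K/(2\gamma),&K\le\gamma^2,\\ \sqrt K-\gamma/2,&K\ge\gamma^2.\end{cases}
$$

This function is concave and is strictly smaller than $\sqrt K$ for $0<K<\infty$.

**Theorem 3.5.** *Let $\Theta=\mathbb R^k$ and $\mathbb P=\mathcal N(\theta_0,\Sigma)$ with $\Sigma\preceq s^2\mathbb I$.*

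*(i) For all $k,n,K,\lambda$,*

$$
f_n(K)\le\frac{\chi_\gamma(K)}{\sqrt{2n}}+\frac3{2\sqrt n},\qquad
F_n(\lambda)\le\frac{(\lambda-\lambda_c)_+}{8n}+\frac3{2\sqrt n}.
$$

*(ii) Let $\Sigma=s^2\mathbb I$ and $t_*=\min\{\sqrt{k/8},\,2n^{2/3}\}$. Then*

$$
f_n(K)\ge\frac{\chi_\gamma(K)}{\sqrt{2n}}-\frac3{\sqrt n}\quad\text{if }\max\{K,\gamma^2\}\le t_*,
$$

$$
F_n(\lambda)\ge\frac{(\lambda-\lambda_c)_+}{8n}-\frac3{\sqrt n}\quad\text{if }\frac{\lambda^2}{8n}\le t_*.
$$

For example, take $\mathbb P=\mathcal N(0,s^2\mathbb I)$ and $\mathbb Q=\mathcal N(\mu,s^2\mathbb I)$ with $\|\mu\|\ge\sqrt2\rho$. The leading remainder falls from $\|\mu\|/(2s\sqrt n)$ to $(\|\mu\|-\rho/\sqrt2)/(2s\sqrt n)$.

**Compact parameter spaces:** We now return to the setting of (1). Suppose that $\Theta$ lies in the ball of radius $R>0$ about the origin, and let $\mathbb U$ be uniform on this ball. Define the *effective radius*

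$$
R_{\mathbb Q}=R\,e^{-KL(\mathbb Q,\mathbb U)/k}.
$$

It equals $r$ if $\mathbb Q$ is uniform on a ball of radius $r$, and $0$ if $\mathbb Q$ is a finite ensemble.

**Corollary 3.6.** *With probability at least $1-\delta$, every $\mathbb Q$ on $\Theta$ satisfies*

$$
\mathcal L_{\mathcal D}(\mathbb Q)\le\mathcal L^\rho_{\mathcal S}(\mathbb Q)+\sqrt{\frac{h_{\mathbb Q}}{2n}}+\varepsilon,\qquad
h_{\mathbb Q}=k\log\frac{\rho+\sqrt2R}{\rho+\sqrt2R_{\mathbb Q}}+\log(k+1),
$$

*as well as (4) with $h_{\mathbb Q}$ in place of $h$.*

The spread of the posterior thus adds to the perturbation radius in the denominator.

## 4 Comparison with Existing Bounds

The table lists the leading remainders added to $\mathcal L^\rho_{\mathcal S}(\mathbb Q)$ for losses in $[0,1]$. Here $\omega$ is a modulus of continuity of the loss, and $N(\Theta,r)$ is a covering number.

| Result | Further assumptions | Leading remainder |
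|---|---|---|
| Nguyen et al. [1] | compactness, continuity, noise assumption | $\sqrt{k/n}$ times logarithmic factors, plus $2\omega(n^{-1/(2k)})$ |
| Norton and Royset [3] | compactness, continuity | $\sqrt{\log N(\Theta,\rho/2)/(2n)}$ |
| PAC-Bayes [4, 5] | none | $\sqrt{K/(2n)}$ |
| **Theorem 3.2** | none | $f_n(K)$ |
| **Theorem 3.5** | Gaussian prior | $\chi_\gamma(K)/\sqrt{2n}$ |

**Compact setting:** If $2R\sqrt k\ge1$, the square-root term in the appendix of [1] is at least $\sqrt{k(1+\log(1+2R^2/\rho^2))/(4n)}$. For $k\ge20$, this exceeds $\sqrt{h_{\mathbb Q}/(2n)}$ for every $\mathbb Q$, because $(1+x)^2\le2(1+x^2)$ and $2\log(k+1)<k(1-\log2)$. The term involving $\omega$ disappears.

**Size of the gain:** Take $s=\rho/\sqrt k$, which is the order of the noise level in the analysis of [2]. For $K\le k$, our leading remainder is $K/\sqrt{8kn}$. With $k=n^3$ and $K=n^{3/2}$, it is $O(n^{-1/2})$, whereas all three earlier remainders are vacuous for large $n$.

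**Scope:** Our lower bounds concern inequalities that, like (1), hold uniformly over $\mathbb Q$ and over bounded losses. Better bounds may hold for a fixed architecture or for $\mathbb Q^{SA}$ alone. Classical PAC-Bayes bounds may also use the smaller empirical term $\mathcal L_{\mathcal S}(\mathbb Q)$. Our certificate improves on that version when the sharpness $\mathcal L^\rho_{\mathcal S}(\mathbb Q)-\mathcal L_{\mathcal S}(\mathbb Q)$ is less than the saving in the remainder.

## 5 Conclusion

We determined the optimal concave remainder in the generalization theorem for flat seeking BNNs. It depends on the prior and the radius through the separation entropy, and it turns the existing training objective into a certificate with an optimal additive term. For Gaussian priors, the worst-case empirical loss removes the usual temperature cost up to $\lambda_c=\sqrt{8n}\,\rho/s$.

## Appendix A: Theoretical Development

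### A.1 Standard Tools

Write $A^r=A+\{x:\|x\|\le r\}$, which is closed when $A$ is closed. Let $\bar\Phi$ be the standard normal upper tail. We use the following known results.

- **Hoeffding [18].** For fixed $\theta$ and $u\in[0,1]$, $\Pr(\mathcal L_{\mathcal S}(\theta)\le u)\le e^{-n\,\mathrm{kl}_+(u,\mathcal L_{\mathcal D}(\theta))}$.
- **Change of measure [6].** $\mathbb E_{\mathbb Q}Y\le KL(\mathbb Q,\mathbb P)+\log\mathbb E_{\mathbb P}e^Y$ for $Y$ bounded below.
- **Zubkov–Serov [19].** For an integer $j$ with $0\le j/n<v<1$, $\Pr(\mathrm{Bin}(n,v)\le j)\ge\bar\Phi\big(\sqrt{2n\,\mathrm{kl}(j/n,v)}\big)$.
- **Gaussian isoperimetry [20].** If $\mathbb P$ is Gaussian with covariance at most $s^2\mathbb I$ and $\mathbb P(A)\ge\bar\Phi(q)$, then $\mathbb P(A^r)\ge\bar\Phi(q-r/s)$.
- **Brunn–Minkowski.** For nonempty compact $A,B\subset\mathbb R^k$, $\mathrm{vol}(A+B)^{1/k}\ge\mathrm{vol}(A)^{1/k}+\mathrm{vol}(B)^{1/k}$.

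For $w\ge0$ and standard normal $Z$, we have $\bar\Phi(w)=\frac12e^{-w^2/2}\,\mathbb Ee^{-w|Z|}$. Jensen's inequality then gives

$$
\tfrac12e^{-w^2/2-w}\le\bar\Phi(w)\le\tfrac12e^{-w^2/2}. \tag{6}
$$

Throughout, $c=\sqrt{\log(200/\delta)}>2$.

**Lemma A.1.** *For $0\le x\le y<\infty$, $\psi(y)-\psi(x)\le\sqrt2(\sqrt y-\sqrt x)$. For $0\le y\le1$, $\psi(2y^2)\ge y-y^3$.*

*Proof.* Joint convexity of $\mathrm{kl}$ makes $\psi$ concave, and $\psi(0)=0$. Hence, for $y>0$,

$$
\psi(y)-\psi(x)\le\frac{y-x}{y}\,\psi(y)\le\frac{y-x}{\sqrt{2y}}\le\sqrt2(\sqrt y-\sqrt x).
$$

For the second claim, put $d=y-y^3\in[0,1/2]$. Then

$$
\mathrm{kl}(\tfrac12-d,\tfrac12)=\sum_{j\ge1}\frac{(2d)^{2j}}{2j(2j-1)}\le2d^2+16(\log2-\tfrac12)d^4\le2d^2(1+2d^2).
$$

The last expression is at most $2y^2(1-y^2)^2(1+2y^2)\le2y^2$. ∎

### A.2 Proof of the Upper Bound

The following lemma is the central step.

**Lemma A.2.** *Let $g:\Theta\to\mathbb R$ be a deterministic Borel function. Suppose that $p>0$ and $\Pr(\mathcal L_{\mathcal S}(\theta)<g(\theta))\le p$ for every $\theta$. Put $B_{\mathcal S}=\{\theta\in\Theta:\mathcal L^\rho_{\mathcal S}(\theta)<g(\theta)\}$. Then, for every $t\in[0,\infty]$,*

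$$
\Pr\big(B_{\mathcal S}\ne\emptyset\ \text{ and }\ \mathbb P(B_{\mathcal S})\ge2e^{-t}\big)\le8p\,M(t).
$$

*Proof.* Draw $N=\lceil1/(4p)\rceil$ independent training sets $\mathcal S_1,\dots,\mathcal S_N$, and define

$$
A_i=\{\theta\in B_{\mathcal S_i}:\ \mathcal L_{\mathcal S_j}(\theta)\ge g(\theta)\text{ for all }j\ne i\}.
$$

These sets are $\rho$-separated. Indeed, suppose that $\theta\in A_i$ and $\theta'\in A_j$, with $i\ne j$ and $\|\theta-\theta'\|\le\rho$. Then

$$
g(\theta')\le\mathcal L_{\mathcal S_i}(\theta')\le\mathcal L^\rho_{\mathcal S_i}(\theta)<g(\theta).
$$

Exchanging the two points gives $g(\theta)<g(\theta')$, a contradiction.

First let $t<\infty$. By inner regularity, a Borel set of mass greater than $e^{-t}$ contains a compact set of mass at least $e^{-t}$. So at most $M(t)$ indices satisfy $\mathbb P(A_i)>e^{-t}$. By exchangeability,

$$
\Pr\big(\mathbb P(A_1)>e^{-t}\big)\le M(t)/N\le4p\,M(t). \tag{7}
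$$

Now condition on an $\mathcal S_1$ with $\mathbb P(B_{\mathcal S_1})\ge2e^{-t}$. Each point of $B_{\mathcal S_1}$ lies outside $A_1$ with probability at most $(N-1)p<1/4$. By Fubini's theorem and Markov's inequality, with conditional probability at least $1/2$,

$$
\mathbb P(B_{\mathcal S_1}\setminus A_1)<\tfrac12\mathbb P(B_{\mathcal S_1}).
$$

In that case $\mathbb P(A_1)>e^{-t}$. Combining this with (7) proves the claim.

For $t=\infty$, at most $M(\infty)$ of the $A_i$ are nonempty, so $\Pr(A_1\ne\emptyset)\le4pM(\infty)$. Given $\mathcal S_1$, any fixed point of $B_{\mathcal S_1}$ lies in $A_1$ with probability at least $3/4$. The claim follows as before. The nonemptiness events are measurable by the measurable projection theorem. ∎

Define

$$
X(\theta)=n\,\mathrm{kl}_+\big(\mathcal L^\rho_{\mathcal S}(\theta),\mathcal L_{\mathcal D}(\theta)\big),\qquad
\beta(h)=h+2\log(h+3)+\log(22/\delta).
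$$

**Lemma A.3.** *With probability at least $1-\delta$, we have $X\le\beta(H(\infty))$ everywhere on $\Theta$, and*

$$
\mathbb P\big(X>\beta(H(t))\big)\le2e^{-t}\quad\text{for all }t\in[0,\infty). \tag{8}
$$

*Proof.* For $x>0$, let

$$
g(\theta)=\min\{u\in[0,1]:n\,\mathrm{kl}_+(u,\mathcal L_{\mathcal D}(\theta))\le x\}.
$$

The function $\mathrm{kl}_+(\cdot,v)$ is nonincreasing and lower semicontinuous, and it vanishes at $1$. Hence the minimum exists and $B_{\mathcal S}=\{X>x\}$. Also, $g$ is a monotone function of $\mathcal L_{\mathcal D}$, so it is Borel. Hoeffding's inequality with $u\uparrow g(\theta)$ gives $\Pr(\mathcal L_{\mathcal S}(\theta)<g(\theta))\le e^{-x}$.

Let $E(x,t)$ be the event that $\{X>x\}$ is nonempty and has prior mass at least $2e^{-t}$. Lemma A.2 gives $\Pr E(x,t)\le8e^{H(t)-x}$. For integers $j\ge0$, put $x_j=j+\log(8(j+1)(j+2)/\delta)$. The events $E(x_j,t)$ increase with $t\in[0,\infty]$, so

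$$
\Pr\Big(\bigcup_{t:\,H(t)\le j}E(x_j,t)\Big)\le8e^{j-x_j}=\frac\delta{(j+1)(j+2)}.
$$

These bounds sum to $\delta$. Outside all these events, for each $t$ with $H(t)<\infty$, take $j=\lceil H(t)\rceil$. Since $8e<22$, we have $x_j\le\beta(H(t))$, which proves both claims. ∎

**Proof of Theorem 3.2.** We work on the event of Lemma A.3.

*Inequality (3).* Put $G=\mathcal L_{\mathcal D}-\mathcal L^\rho_{\mathcal S}$, so that $G\le\psi(X/n)$. From $\log(1+y)\le\sqrt y$ we get

$$
\beta(h)\le h+2\sqrt h+\log(198/\delta)\le(\sqrt h+c)^2 .
$$

By Lemma A.1,

$$
X\le\beta(h)\quad\Longrightarrow\quad G\le\psi(h/n)+c\sqrt{2/n}. \tag{9}
$$

Taking $h=H(\infty)$ settles the case $K=\infty$.

For $K<\infty$, fix any $\lambda>0$ and put $Y=G-c\sqrt{2/n}-F_n(\lambda)$. For $y\ge0$, the inequality $\psi(H(t)/n)\le F_n(\lambda)+y$ holds at $t=\lambda y$ by the definition of $F_n$. It also holds at $t=2ny^2$, by (2), Pinsker's inequality, and $F_n\ge0$. Therefore (8) and (9) give

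$$
\mathbb P(Y>y)\le2\min\{e^{-\lambda y},e^{-2ny^2}\}.
$$

We use the first bound for $y\le\lambda/(2n)$. For $y=\lambda/(2n)+w$ with $w\ge0$, we use the second, together with $\lambda y-2ny^2\le-2nw^2$. This yields

$$
\mathbb E_{\mathbb P}e^{\lambda Y}\le1+\int_0^\infty\lambda e^{\lambda y}\,\mathbb P(Y>y)\,dy
\le1+\frac{\lambda^2}n+\lambda\sqrt{\frac\pi{2n}}\le e^{\lambda\sqrt{2/n}}.
$$

Change of measure now gives $\mathbb E_{\mathbb Q}G\le K/\lambda+F_n(\lambda)+\varepsilon$.

It remains to minimize over $\lambda$. For $K>0$, the nonnegative concave function $f_n$ has a supporting line at $K$ of some slope $m\ge0$. If $1/\lambda>m$, then $F_n(\lambda)\le f_n(K)-mK$. Letting $1/\lambda\downarrow m$ proves (3). For $K=0$, use $F_n(\lambda)\le\lambda/(8n)$ and let $\lambda\downarrow0$.

*Inequality (4).* The function $\mathrm{kl}_+(u,v)=\min_{u'\in[u,1]}\mathrm{kl}(u',v)$ is jointly convex. By Jensen's inequality, it suffices to bound $\mathbb E_{\mathbb Q}X$. The case $K=\infty$ is immediate from Lemma A.3.

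Let $K<\infty$. Since $\widehat H$ is concave and $0\le\widehat H(t)\le t$, it is continuous and nondecreasing on $[0,\infty)$. Define

$$
T(\theta)=\inf\{t\in[0,\infty):X(\theta)\le\beta(\widehat H(t))\}.
$$

By (8), $\mathbb P(T>t)\le2e^{-t}$. In particular, $T<\infty$ and $X\le\beta(\widehat H(T))$ hold $\mathbb Q$-almost surely. For $\eta=(K+1)/(K+2)$, integrating the tail gives $\mathbb E_{\mathbb P}e^{\eta T}\le2K+3$. By change of measure,

$$
\mathbb E_{\mathbb Q}T\le K+\Delta(K),\qquad \Delta(K):=1+2\log(2K+3).
$$

Next, $\widehat H(K+\Delta(K))\le h+\Delta(h)$. For $K=0$, this follows from $\widehat H(t)\le t$. For $K>0$, both $\widehat H$ and $\Delta$ are nonnegative and concave and $h\le K$, so

$$
\widehat H(K+\Delta(K))\le h+\frac hK\Delta(K)\le h+\Delta(h).
$$

Jensen's inequality for the concave nondecreasing function $\beta\circ\widehat H$ now gives $\mathbb E_{\mathbb Q}X\le\beta(h+\Delta(h))$. Finally, $\log(2h+3)\le\log3+2h/3$ implies $h+\Delta(h)+3\le\frac73(h+3)$. Hence

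$$
\mathbb E_{\mathbb Q}X\le h+4\log(h+3)+1+2\log\tfrac{14}3+\log\tfrac{22}\delta .
$$

Since $1+2\log\frac{14}3+\log22<8$, inequality (4) follows. ∎

### A.3 Proof of the Lower Bound

**Proof of Theorem 3.3.** Write $M=M(t)$, $H=\log M$, and $x=(\sqrt H-c)_+^2$. Lemma A.1 gives

$$
\psi(x/n)-1/n\ge\psi(H/n)-\varepsilon. \tag{10}
$$

If $\psi(x/n)\le1/n$, the zero loss and $\mathbb Q=\mathbb P$ suffice. Otherwise $x>0$, and we choose $u,v$ with $\mathrm{kl}(u,v)\le x/n$ and $v-u=\psi(x/n)>1/n$. Finiteness of the divergence forces $v<1$. The integer $j=\lceil nu\rceil$ satisfies $u\le j/n<u+1/n<v$.

Let $A_1,\dots,A_M$ be a family attaining $M(t)$. The closed sets $A_i$ and $\bigcup_{l\ne i}A_l^\rho$ are disjoint. By the smooth Urysohn lemma, there is a smooth $\phi_i:\mathbb R^k\to[0,1]$ equal to $1$ on the first set and $0$ on the second. Let a data point $z\in\{0,1\}^M$ have independent Bernoulli$(v)$ coordinates $z^{(i)}$, and set

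$$
\ell(\theta,z)=1-\prod_{i=1}^M\big(1-z^{(i)}\phi_i(\theta)\big).
$$

On $A_i^\rho$ we have $\ell(\theta,z)\le z^{(i)}$, with equality on $A_i$. Thus, on $A_i$, we have $\mathcal L_{\mathcal D}=v$ and $\mathcal L^\rho_{\mathcal S}=\bar z^{(i)}$, the sample mean of coordinate $i$.

The events $\{\bar z^{(i)}\le j/n\}$ are independent and have a common probability $p$. Since $\mathrm{kl}(j/n,v)\le x/n$, the Zubkov–Serov inequality and (6) give

$$
Mp\ge\tfrac12\exp\big((\sqrt x+c)^2-x-\sqrt{2x}\big)\ge\tfrac12e^{c^2}=100/\delta .
$$

So at least one of them occurs with probability at least $1-e^{-100/\delta}\ge1-\delta$. For such an $i$, take $\mathbb Q=\mathbb P(\,\cdot\mid A_i)$, or a point mass in $A_i$ if $t=\infty$. Then $KL(\mathbb Q,\mathbb P)\le t$, and

$$
\mathcal L_{\mathcal D}(\mathbb Q)-\mathcal L^\rho_{\mathcal S}(\mathbb Q)\ge v-j/n\ge\psi(x/n)-1/n .
$$

Inequality (10) completes the proof. ∎

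**Proof of Corollary 3.4.** The upper bounds are (3) and (5). Let $\varphi$ be valid and $t<\infty$. Since $\delta<1/2$, the event of Theorem 3.3 intersects the event on which the bound with $\varphi$ holds. Hence $\varphi(t)+\varepsilon\ge\psi(H(t)/n)$. If $\varphi$ is concave, this implies $\varphi+\varepsilon\ge f_n$. If $\varphi(t)=t/\lambda+C$, it implies $C+\varepsilon\ge F_n(\lambda)$. ∎

### A.4 Proofs for Gaussian and Uniform Priors

We first recall the classical overlap bound, with its proof.

**Lemma A.4** (cf. [17]). *Let $A_1,\dots,A_M\subset\mathbb R^k$ be $\rho$-separated. If $0\le r<\rho/\sqrt2$, each point belongs to at most $(1-2r^2/\rho^2)^{-1}$ of the sets $A_i^r$. If $r=\rho/\sqrt2$, it belongs to at most $k+1$ of them.*

*Proof.* Translate the point to the origin. If it lies in $m$ of the sets, there are vectors $x_1,\dots,x_m$ of norm at most $r$ with pairwise distances greater than $\rho$. The first claim follows from

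$$
m(m-1)\rho^2\le\sum_{i,j}\|x_i-x_j\|^2\le2m\sum_i\|x_i\|^2\le2m^2r^2 .
$$

If $r=\rho/\sqrt2$, distinct vectors have negative inner products. For $m\ge k+2$, an affine dependence would equate positive combinations of two disjoint nonempty subfamilies. The inner product of the two sides would then be both negative and a squared norm, which is impossible. ∎

**Proof of Theorem 3.5.** Fix $t<\infty$. Put $a=\gamma/\sqrt2$, $q=\sqrt{2t}$, and $\xi=\sqrt2\chi_\gamma(t)$. Thus $\xi=q^2/(4a)$ for $q\le2a$, and $\xi=q-a$ otherwise. In both cases $\xi\ge(q-a)_+$.

*Part (i).* We claim that

$$
\sqrt{2H(t)}\le\xi+3. \tag{11}
$$

Each set in a family attaining $M(t)$ has mass at least $e^{-t}\ge\bar\Phi(q)$. For $0\le w<a$, isoperimetry and Lemma A.4 with $r=sw$ therefore give

$$
M(t)\,\bar\Phi(q-w)\le(1-w^2/a^2)^{-1}. \tag{12}
$$

There are three cases.

- If $a<1$, then (2) gives $\sqrt{2H(t)}\le q\le\xi+1$.
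- If $q\le a/2$, then (12) with $w=a/2$ gives $M(t)\le8/3$, and (11) holds.
- Otherwise $a\ge1$ and $\xi\ge a/16$. Taking $w=a-1$ in (12) gives $M(t)\bar\Phi(\xi+1)\le a\le16\xi$. By (6) and $\log\xi\le\xi-1$,

$$
2H(t)\le2\log(32\xi)+(\xi+2)^2\le2\xi+5+(\xi+2)^2=(\xi+3)^2 .
$$

This proves (11). By Pinsker's inequality, the concave function $\chi_\gamma(t)/\sqrt{2n}+3/(2\sqrt n)$ majorizes $\psi(H(t)/n)$, and hence also $f_n$. The bound on $F_n$ follows from

$$
\sup_{t\ge0}\Big\{\frac{\chi_\gamma(t)}{\sqrt{2n}}-\frac t\lambda\Big\}=\frac{(\lambda-\lambda_c)_+}{8n}.
$$

The supremum is attained at $t=0$ if $\lambda\le\lambda_c$, and at $t=\lambda^2/(8n)$ otherwise.

*Part (ii).* After translation and rescaling, $\mathbb P$ is standard Gaussian and the radius is $\gamma$. Let $t\le t_*$ and $b=q-a-4$. We show that $H(t)\ge b_+^2/2$.

We may assume $b>0$. Put $m=\lceil e^{b^2/2}\rceil\le e^t$, and draw $u_1,\dots,u_m$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality and $k\ge8t^2$, the probability that some distinct pair has $|\langle u_i,u_j\rangle|>1/q$ is at most

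$$
m(m-1)e^{-k/(2q^2)}<e^{2t-k/(4t)}\le1.
$$

Fix unit vectors for which no such pair exists. Define the closed sets

$$
A_i=\big\{x:\ q-\tfrac52\le\langle x,u_i\rangle\le q-\tfrac32,\quad\langle x,u_j\rangle\le b+1\text{ for all }j\ne i\big\}.
$$

For $x\in A_i$ and $x'\in A_j$ with $i\ne j$,

$$
\langle x-x',u_i-u_j\rangle\ge2a+1,\qquad
\|u_i-u_j\|\le\sqrt{2+2/q}<\sqrt2\Big(1+\frac1{2a}\Big).
$$

Hence $\|x-x'\|>\sqrt2a=\gamma$, so the family is separated.

To bound the mass of $A_i$, condition on a value of $\langle x,u_i\rangle$ in the stated interval. Each other $\langle x,u_j\rangle$ is then Gaussian with mean at most $1$ and variance at most $1$. By (6), the conditional probability that one of them exceeds $b+1$ is at most $(m-1)\bar\Phi(b)\le1/2$. Since $q>4$,

$$
\mathbb P(A_i)\ge\frac{e^{-(q-3/2)^2/2}}{2\sqrt{2\pi}}\ge e^{-q^2/2}=e^{-t}.
$$

Thus $M(t)\ge m$, as required.

Now apply Lemma A.1 with $y=b_+/(2\sqrt n)$. Since $y\le\sqrt{t/(2n)}\le n^{-1/6}$,

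$$
\psi\Big(\frac{H(t)}n\Big)\ge y-y^3\ge\frac{\sqrt t-\gamma/2}{\sqrt{2n}}-\frac3{\sqrt n}\qquad\text{for all }t\le t_*. \tag{13}
$$

For $K\ge\gamma^2$, the bound on $f_n$ is (13) at $t=K$. For $K<\gamma^2$, it follows from $f_n(K)\ge(K/\gamma^2)f_n(\gamma^2)$ and (13) at $t=\gamma^2$. The bound on $F_n$ follows from $F_n\ge0$ and (13) at $t=\lambda^2/(8n)$. ∎

**Proof of Corollary 3.6.** Enlarge $\Theta$ to the closed ball of radius $R$, and take $\mathbb P=\mathbb U$. Put $r=\rho/\sqrt2$, and let $V$ be the volume of the unit ball. Consider a family attaining $M(t)$, where $t\in[0,\infty]$. By Brunn–Minkowski,

$$
\mathrm{vol}(A_i^r)\ge V(Re^{-t/k}+r)^k .
$$

These enlarged sets lie in the ball of radius $R+r$. By Lemma A.4, they cover each point at most $k+1$ times. Therefore

$$
H(t)\le\log(k+1)+k\log\frac{R+r}{Re^{-t/k}+r}.
$$

The right side is concave in $t$, so it also bounds $\widehat H(t)$. At $t=KL(\mathbb Q,\mathbb U)$, it equals $h_{\mathbb Q}$. Both claims now follow from Theorem 3.2 and $f_n\le\sqrt{\widehat H/(2n)}$. ∎
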